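# The Sequential Price of Markov Task Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that fits conflicting tasks one at a time settles at a larger loss than one that fits them jointly. For independent linear tasks of equal curvature, Xu and Ma showed that the ratio is exactly two. We determine what replaces this law when tasks arrive along a Markov chain. For every finite irreducible chain with holding probabilities at most $1/2$, reversible or not, the worst-case ratio equals the chain's relaxation time up to a logarithmic factor. The bounds do not depend on the dimension or on the conditioning of the joint problem, and the logarithm cannot be removed. For a cycle of $N$ tasks the worst-case ratio is exactly $2/\sin^2(\pi/N)$. We also identify the streams that preserve the twofold law, and determine up to the same logarithm how much of the price isotropic regularization and interleaved replay remove.

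## 1 Introduction

A continual learner carries one parameter vector through a long sequence of tasks. When the tasks disagree, part of its loss is unavoidable, because joint training would incur it too. The remainder comes from fitting the tasks in turn. Xu and Ma (2026) call this remainder the *sequential price*. They prove that for independently drawn linear tasks of equal curvature it equals the unavoidable part, so sequential fitting doubles the loss.

Task streams are seldom independent. Users arrive in correlated groups, environments change gradually, and curricula repeat. Xu and Ma leave dependent streams open. We ask whether the sequential price is still bounded by a multiple of the joint-training loss, and which property of the stream sets that multiple.

It is not evident that a bound depending only on the stream should exist. Nearly parallel solution sets can carry the parameter arbitrarily far from the optimum, and the resulting error can persist for arbitrarily many tasks. Under independence, an energy identity accounts for both effects exactly. Under dependence, that identity controls only the loss on the next task, which can be far below the loss on the population.

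We answer the question for finite Markov streams. The governing quantity is the *relaxation time* $T$, the best constant in the Poincaré inequality of the chain. Our contributions are the following.

- For every irreducible stream, the price is at most $O(T\log(r/\pi_{\min}))$ times the joint-training loss. Here $r$ bounds the task ranks and $\pi_{\min}$ is the smallest task frequency. Every stream with holding probabilities at most $1/2$ admits tasks in $\mathbb R^6$ with price $\Omega(T)$ times that loss. Both arguments of the logarithm are needed.
- With at least four tasks, the twofold law holds for all task families exactly when the stream is independent up to immediate repetitions. For cyclic streams we find the exact constant that replaces two.
- Damping each update by a factor $\eta$ has the same worst-case effect, up to the logarithm, as training on a random $\eta$-fraction of the stream. This determines the regularization strength that a given stream requires.

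## 2 Setup

### 2.1 Task model and learning dynamics

There are $N\ge2$ tasks. Task $i$ is a solvable system $X_iw=y_i$ in $\mathbb R^d$, with solution set $\mathcal S_i$, minimum-norm solution $Z_i$, and row-space projector $Q_i$. Its mean squared error is
$$\ell_i(w)=|w-Z_i|_{C_i}^2,$$
where $|v|_C^2=v^\top Cv$ and the curvature $C_i$ is $X_i^\top X_i$ divided by the number of examples.

The tasks have *unit curvature* if $C_i=Q_i$ for all $i$, so that $\ell_i(w)=\operatorname{dist}(w,\mathcal S_i)^2$. Up to a common scale, this is the hypothesis of the twofold law.

Tasks $\tau_1,\tau_2,\dots$ follow a stationary Markov chain with transition matrix $K$ and invariant law $\pi$. A bar denotes a $\pi$-average, as in $\overline C=\sum_i\pi_iC_i$. Starting from a fixed $W_0$, the learner performs
$$W_t=W_{t-1}-B_{\tau_t}(W_{t-1}-Z_{\tau_t}).\tag{1}$$
*Exact fitting* is the case $B_i=Q_i$, which projects onto $\mathcal S_i$ (Evron et al., 2022). Section 5 considers other updates.

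**Regularity assumptions.**

- The chain $K$ is irreducible. It may be periodic or nonreversible.
- Each $B_i$ is symmetric, with $0\preceq B_i\preceq I$ and $\ker B_i=\ker C_i$.
- Each task has rank at most $r$, where $r\ge1$.
- $\overline C\succ0$. This costs nothing, since directions in $\ker\overline C$ are never updated and affect no loss. We discard them whenever they occur.

### 2.2 Forgetting and population loss

The population loss is $R(w)=\sum_i\pi_i\ell_i(w)$. Its minimum $R^\star=R(w_\star)$ is the intrinsic loss, attained by joint training. Set
$$G_t=\mathbb E R(W_t),\qquad F_t=\mathbb E\,\frac1{t-1}\sum_{s=1}^{t-1}\ell_{\tau_s}(W_t).$$
Under exact fitting, $F_t$ is the expected forgetting. As in the independent case, both sequences converge to a common limit $G_\infty$ (Lemma A.1). Our results on $G_\infty$ are therefore also results on long-run forgetting.

The sequential price is $\Delta=G_\infty-R^\star$. We define the *worst-case price of the stream* as
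$$\mathcal P_r(K)=\sup\frac{\Delta}{R^\star}.$$
The supremum is for exact fitting, over all dimensions and all unit-curvature task families with ranks at most $r$ and $R^\star>0$.

### 2.3 The relaxation time of a stream

For a function $f$ of the task, let
$$\operatorname{Var}(f)=\sum_i\pi_i|f_i-\overline f|^2,\qquad \mathcal E(f)=\frac12\sum_{i,j}\pi_iK_{ij}|f_i-f_j|^2.$$
The relaxation time $T=T(K)$ is the smallest constant such that
$$\operatorname{Var}(f)\le T\,\mathcal E(f)\quad\text{for all }f.\tag{2}$$
Equivalently, $1/T$ is the spectral gap of $(K+K^*)/2$, where $K^*_{ij}=\pi_jK_{ji}/\pi_i$ is the time reversal. Always $T\ge1/2$. We write
$$\Lambda=\log(r/\pi_{\min}).$$
For equally frequent tasks with $r$ examples each, $\Lambda$ is the logarithm of the size of the data set.

Independent sampling has $T=1$. A deterministic cycle through the tasks has $T=1/(2\sin^2(\pi/N))$, and so does a random walk on a ring of tasks. Uniform sampling within one of two equal groups, switching groups with probability $\varepsilon\le1/2$, has $T=1/(2\varepsilon)$.

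## 3 Relaxation Time and the Sequential Price

**Theorem 3.1 (Sequential Price of a Markov Stream).** *There is a universal constant $c_0$ such that every irreducible $K$ satisfies*
$$\mathcal P_r(K)\le c_0\,T\Lambda .$$
*If $K_{ii}\le1/2$ for all $i$ and $r\ge5$, then also*
$$\mathcal P_r(K)\ge T/16 .$$
*The lower bound uses only tasks in $\mathbb R^6$.*

The lower bound applies to each given chain. Some restriction on holding probabilities is needed for it, because immediately repeating a task increases $T$ without moving the parameter.

The theorem shows that a stream which never mixes can have a finite price. It also shows that the price can be quadratic in the mixing time. For example, index each task by the last $k$ terms of a sequence of independent signs $b_j$. Tasks $k$ steps apart are then independent. However, the function $\sum_{j=1}^kb_j\sin\frac{\pi j}{k+1}$ gives $T\ge1/(1-\cos\frac\pi{k+1})$, so the price is $\Omega(k^2)$.

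**Proof sketch.** For the upper bound, we split the stationary parameter into its mean given the current task and a fluctuation. An energy inequality and (2) control the mean. The fluctuation is a sum of orthogonal innovations, whose total future loss is measured by a task-dependent matrix $V$.

Testing the equation for $V$ against $V^{p-1}$ shows that the $p$-th moment of $V$, weighted by population curvature, is at most $O(Tp)$ times the preceding moment. Directions that cost much more than $T$ are therefore almost invisible to the tasks. A second energy estimate shows that the tasks inject almost no error into those directions. Taking $p$ of order $\Lambda$ gives the bound.

For the lower bound, the solution sets are long, nearly parallel lines that all pass near the origin. They fan out according to a slowest function of the chain. Small displacements in four further coordinates drive the learner out to where the lines are well separated. Appendices B and C give the full proofs.

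### 3.1 The logarithmic factor

The upper bound is attained up to a constant for two separate reasons: rare tasks, and tasks of large rank.

**Theorem 3.2 (Sharpness of the Logarithm).** *There is a universal $c>0$ with the following properties.*

*(a) For every $\varepsilon\in(0,1/4]$ and integer $k\ge2$, some reversible chain has $T=\Theta(1/\varepsilon)$, $\log(1/\pi_{\min})=\Theta(k)$, and $\mathcal P_1(K)\ge c\,T\log(1/\pi_{\min})$.*

*(b) For infinitely many $N$, some reversible chain has uniform $\pi$, $T\le4$, and $\mathcal P_r(K)\ge c\log r$ for a rank $r$ with $\log r=\Theta(\log^2N)$.*

In particular, a constant spectral gap does not guarantee a constant price.

### 3.2 Unequal curvatures

Curvature variation costs the same factor $\kappa$ that appears in the independent case.

**Corollary 3.3 (Curvature Variation).** *Suppose that all nonzero eigenvalues of all $C_i$ lie in $[a,\kappa a]$ for some $a>0$. Then exact fitting satisfies $G_\infty\le\kappa(1+c_0T\Lambda)R^\star$.*

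The proof is in Appendix B.5.

## 4 The Twofold Law under Dependence

We next determine which streams keep the identity $G_\infty=2R^\star$.

**Theorem 4.1 (Streams with the Twofold Law).** *Let $N\ge4$. Exact fitting gives $G_\infty=2R^\star$ for every unit-curvature task family if and only if $K=(1-\alpha)I+\alpha\mathbf 1\pi^\top$ for some $\alpha>0$.*

These chains differ from independent sampling only in how often a task is immediately repeated. For a fixed repeating curriculum, the worst case can also be computed exactly.

**Theorem 4.2 (Exact Price of a Cycle).** *Let $K$ visit the $N$ tasks cyclically, and let $r\ge2$. Then*
$$1+\mathcal P_r(K)=\frac{2}{\sin^2(\pi/N)}.$$

The ratio is two for two tasks and grows as $2N^2/\pi^2$. Equivalently, this is the sharp factor by which the mean squared distance to the solution sets, averaged over a limit cycle of block Kaczmarz, can exceed its least-squares value. Appendix D proves both theorems.

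## 5 Regularization, Replay, and the Sequential Price

For unit curvature, two common remedies produce the *damped* update $B_i=\eta Q_i$, with $0<\eta\le1$. A penalty $\lambda|w-W_{t-1}|^2$ gives $\eta=1/(1+\lambda)$. Stopping after $k$ gradient steps of size $\alpha\le1/2$ gives $\eta=1-(1-2\alpha)^k$.

Let $\mathcal P_r(K,\eta)$ be the worst-case price of this update, and define
$$K_\eta=\sum_{t\ge1}\eta(1-\eta)^{t-1}K^t,\qquad T_\eta=T(K_\eta).$$
The chain $K_\eta$ is the stream obtained by keeping each arrival independently with probability $\eta$.

**Theorem 5.1 (Sequential Price under Damping).** *Let $K_{ii}\le1/2$ for all $i$, and let $r\ge5$. For every $\eta\in(0,1]$,*
$$\frac{T_\eta}{12}\le1+\mathcal P_r(K,\eta)\le1+c_0T_\eta\Lambda .$$
*If $K$ is reversible and $T\ge1$, then $T_\eta=1+\eta(T-1)$ and*
$$\frac{\eta T}{48}\le\mathcal P_r(K,\eta)\le c_0\,\eta T\Lambda .$$

Streams with the same relaxation time can respond differently to regularization. For the deterministic cycle,
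$$T_\eta=1-\frac\eta2+\frac{\eta^2\cot^2(\pi/N)}{4-2\eta}.\tag{3}$$
Up to the logarithm, a bounded loss ratio thus requires $\lambda$ of order $N$ for the cycle, but of order $N^2$ for the random walk on a ring.

The upper bound also covers the elastic weight consolidation (EWC) update of Xu and Ma, which minimizes $\ell_{\tau_t}(w)+\lambda|w-W_{t-1}|^2_{\overline C}$.

**Corollary 5.2 (EWC).** *For arbitrary curvatures, let $L=\max_i\|\overline C^{-1/2}C_i\overline C^{-1/2}\|_{\rm op}$. For every irreducible stream and every $\lambda>0$, EWC satisfies*
$$\Delta\le\frac L\lambda\,(1+c_0T\Lambda)\,R^\star .$$

Finally, consider idealized replay, in which the stream moves to an independent draw from $\pi$ with probability $\varepsilon$ at each step. This replaces $\mathcal E$ by $(1-\varepsilon)\mathcal E+\varepsilon\operatorname{Var}$. Theorem 3.1 then gives the following directly.

**Corollary 5.3 (Interleaved Replay).** *Let $K_{ii}\le1/2$ and $\pi_i\le1/2$ for all $i$, and let $r\ge5$. With $T'=(\varepsilon+(1-\varepsilon)/T)^{-1}$,*
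$$T'/16\le\mathcal P_r\big((1-\varepsilon)K+\varepsilon\mathbf 1\pi^\top\big)\le c_0T'\Lambda .$$

## 6 Discussion and Scope

Our results separate three influences on long-run forgetting. Task conflict enters through $R^\star$, task order through $T$, and damping through the passage from $T$ to $T_\eta$. The angles between solution sets do not appear in the bounds.

The characterization is exact in the stream only up to $\Lambda$, and it is a worst case over tasks. A particular family can have a much smaller price. The lower-bound families are ill-conditioned and may approach stationarity slowly. Our lower bounds for regularization concern isotropic damping, while for curvature-weighted EWC we prove only an upper bound.

Theorem 3.2 rules out a uniformly smaller logarithm, but the price of an individual chain remains undetermined within that factor. We also do not know whether $\Lambda$ can be replaced by $\log^2(1/\pi_{\min})$ for unbounded ranks. Nonlinear models, infinite task sets, and streams that react to the learner are not covered.

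## 7 Related Work

The closest work is Xu and Ma (2026). They introduce the sequential price and, for independent tasks, prove the common limit, the twofold law, curvature bounds, and a large-$\lambda$ expansion for EWC. Worst-case forgetting rates for jointly solvable tasks, where $R^\star=0$, are studied by Evron et al. (2022), Jeong et al. (2023), and Schliserman and Koren (2026). Peng et al. (2026) model dependence through transformations between the data of different tasks.

For inconsistent systems, Wang et al. (2015) compute the limiting error of Kaczmarz with independent rows. Censor et al. (1983) show that strongly damped cycles approach a weighted least-squares solution. Baillon et al. (2012) show that cycles of projections onto three or more convex sets have no variational characterization. Hung et al. (2026) bound the limiting forgetting of a cyclic learner with conflicting tasks through its problem-dependent contraction per cycle. Our bounds involve no such constant.

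For least squares with Markovian data, Bresler et al. (2020) prove minimax bounds in terms of mixing time and exhibit the bias of constant-step SGD. Huo et al. (2023) expand that bias for sufficiently small steps and relate its leading term to the spectral gap. These results do not give condition-free bounds for exact fitting or matching lower bounds for each chain.

Several ingredients of our proofs are established tools.

- The conditional moment equations are standard for Markov jump linear systems (Costa et al., 2005).
- Lemma B.2 is related to the energy bounds for normalized LMS (Hassibi et al., 1996).
- Lemma B.3 adapts the Stroock–Varopoulos argument, whose matrix form appears in Beigi et al. (2020).
- Lemma B.4 is the known sector estimate from cycle decompositions (see Mathieu, 2006).
- The vectors in Appendix C.3 adapt the usual proof that trees have Yu's property A.

## A Dynamics and Stationary Distribution

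We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For vector- or matrix-valued functions of the task, set $\langle f,g\rangle_\pi=\sum_i\pi_i\langle f_i,g_i\rangle$ and $\|f\|^2=\langle f,f\rangle_\pi$. Products of such functions are pointwise. Inequality (2) applies to them entrywise, and $\mathcal E(f)=\langle f,(I-K^*)f\rangle_\pi$.

Extend the stream to all integer times and abbreviate $(\sigma,\tau)=(\tau_0,\tau_1)$. Put
$$A_i=I-B_i,\qquad \Phi_{s,t}=A_{\tau_t}\cdots A_{\tau_{s+1}},\qquad \Phi_{t,t}=I.$$

**Lemma A.1 (Stationarity).** *The series*
$$W^\infty_t=\sum_{s\le t}\Phi_{s,t}B_{\tau_s}Z_{\tau_s}\tag{4}$$
*converges absolutely in $L^2$ and solves (1). Both $F_t$ and $G_t$ tend to $G_\infty=\mathbb ER(W_0^\infty)$. The conditional mean $m_i=\mathbb E[W_0^\infty\mid\tau_0=i]$ is the unique solution of*
$$m_i=A_i(K^*m)_i+B_iZ_i,\tag{5}$$
*and*
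$$G_\infty\ge\sum_{i,j}\pi_i\pi_j\,\ell_j(m_i).\tag{6}$$

*Proof.* If $|A_iv|=|v|$, then $B_iv=0$ and $A_iv=v$. Since $\bigcap_i\ker B_i=\{0\}$, any product containing every $A_i$ has operator norm below one. By irreducibility, there is a fixed time within which the chain visits all tasks with positive probability from every starting state. The Markov property then shows that $\max_i\mathbb E[\|\Phi_{0,t}\|_{\rm op}^2\mid\tau_0=i]$ decays geometrically.

This proves convergence of (4). It also gives $W_t-W_t^\infty=\Phi_{0,t}(W_0-W_0^\infty)\to0$ in $L^2$. Hence $G_t\to G_\infty$, and the variables $\ell_i(W_t)$ are uniformly integrable. Now $F_t=\mathbb E\sum_i\hat\pi_{t,i}\ell_i(W_t)$, where the empirical frequencies $\hat\pi_t$ tend to $\pi$ almost surely. Therefore $F_t-G_t\to0$.

The Markov property gives $\mathbb E[W_0^\infty\mid\sigma,\tau]=m_\sigma$, which implies (5). The difference $g$ of two solutions satisfies $g_{\tau_t}=\mathbb E[\Phi_{0,t}g_{\tau_0}\mid\tau_t]$ for all $t$, so it vanishes. Jensen's inequality gives (6). ∎

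If $\overline C$ is singular, (6) holds for every solution of (5), because discarding $\ker\overline C$ changes neither side.

## B The Upper Bound

We prove one estimate that covers all updates of the form (1). Taking $B_i=Q_i$ and $\eta=1$ gives the upper bound in Theorem 3.1.

**Proposition B.1.** *Suppose that $B_i\preceq\eta I$ with $0<\eta\le1$, and that $C_i=B_i$ for all $i$. Then $\Delta\le c_0\eta T\Lambda R^\star$, with $c_0=1300$.*

Translate coordinates so that $w_\star=0$. Then
$$\overline{BZ}=0,\qquad R^\star=\|B^{1/2}Z\|^2,\qquad R(w)=R^\star+|w|^2_{\overline B}.$$
Set
$$S=2+4\eta T,\qquad \theta=\frac{\eta TR^\star}{S},\qquad n=\frac r{\pi_{\min}} .$$
Note that $n\ge N\ge2$, and that $S\ge4\eta$ because $T\ge1/2$.

### B.1 The conditional mean

Let $u=Z-K^*m$ and $q=(I-K^*)m$. Equation (5) says that $q=Bu$.

**Lemma B.2.** *We have*
$$\|B^{1/2}u\|\le2\sqrt{R^\star},\qquad \mathcal E(m)\le\min\{2R^\star,16\theta\},\qquad \|\overline B^{1/2}m\|^2\le4\eta TR^\star .$$

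*Proof.* Let $b=\|B^{1/2}u\|$. Since $m=Z-u+q$,
$$\mathcal E(m)=\langle m,q\rangle_\pi\le b\sqrt{R^\star}-b^2+\|q\|^2 .$$
We have $\|q\|^2\le\eta b^2\le b^2$. We also have $\|q\|^2\le2\mathcal E(m)$, because $q_\tau=\mathbb E[m_\tau-m_\sigma\mid\tau]$. Together these give
$$b^2\le2b^2-\|q\|^2\le2b\sqrt{R^\star}.$$
Thus $b\le2\sqrt{R^\star}$ and $\mathcal E(m)\le b\sqrt{R^\star}\le2R^\star$.

Since $\overline q=0$, we also get $\mathcal E(m)=\langle m-\overline m,q\rangle_\pi\le\sqrt{T\mathcal E(m)}\sqrt\eta\,b$. Therefore
$$\mathcal E(m)\le2R^\star\min\{1,2\eta T\}\le16\theta.$$

Finally, $\overline q=\overline{BZ}=0$ implies $\overline B\,\overline m=-\overline{B\,K^*(m-\overline m)}$. Pair this with $\overline m$ and apply Cauchy–Schwarz to obtain $|\overline m|_{\overline B}\le\sqrt\eta\,\|m-\overline m\|$. Hence
$$\|\overline B^{1/2}m\|^2=|\overline m|^2_{\overline B}+\|\overline B^{1/2}(m-\overline m)\|^2\le2\eta\operatorname{Var}(m)\le4\eta TR^\star.\qquad∎$$

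### B.2 The future loss of an innovation

Define
$$\delta_t=m_{\tau_{t-1}}-(K^*m)_{\tau_t},\qquad Y_t=W^\infty_t-m_{\tau_t}.$$
Subtracting (5) from (1) gives $Y_t=A_{\tau_t}(Y_{t-1}+\delta_t)$. Therefore
$$Y_0=\sum_{s\le0}\Phi_{s,0}A_{\tau_s}\delta_s .$$
The reversed stream is Markov, so $\mathbb E[\delta_s\mid\tau_s,\tau_{s+1},\dots]=0$. The matrix $\Phi_{s,0}A_{\tau_s}$, all later summands, and $m_{\tau_0}$ are functions of $\tau_s,\dots,\tau_0$. Thus the summands are orthogonal to each other and to $m_{\tau_0}$ in the inner product $\mathbb E[x^\top\overline By]$.

Let
$$V_i=\sum_{t\ge0}\mathbb E\big[\Phi_{0,t}^\top\overline B\,\Phi_{0,t}\mid\tau_0=i\big].$$
These matrices are positive semidefinite and satisfy
$$V_i=\overline B+\sum_jK_{ij}A_jV_jA_j.\tag{7}$$
With $\delta=\delta_1$, orthogonality and stationarity give
$$\Delta=\|\overline B^{1/2}m\|^2+\mathbb E\,|A_\tau\delta|^2_{V_\tau}.\tag{8}$$

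The vector $\delta$ is $m_\sigma-m_\tau$ minus its conditional mean given $\tau$. Consequently, every fixed matrix $J$ satisfies
$$\mathbb E|J\delta|^2\le2\mathcal E(Jm).\tag{9}$$
In particular, $\mathbb E|\delta|^2\le32\theta$.

### B.3 A moment inequality

**Lemma B.3.** *For real $p\ge2$, let $H_i=(V_i/(Sp))^{p/2}$. Then*
$$\mathcal E(H)\le\frac{\eta r}S,\qquad\|B^{1/2}H\|^2\le\frac{\eta r}S .$$

*Proof.* For a function $U$ whose values are symmetric matrices, define
$$\mathcal D(U)=2\|U\|^2-2\,\mathbb E\operatorname{tr}(U_\sigma A_\tau U_\tau A_\tau)
=\mathbb E|U_\sigma-A_\tau U_\tau A_\tau|^2+\big(\|U\|^2-\|AUA\|^2\big).$$
For $\alpha,\alpha'\in[0,1]$, the number $1-(\alpha\alpha')^2$ is at least $(1-\alpha\alpha')^2$ and at least $1-\alpha$. Expanding $U_i$ in an eigenbasis of $A_i$ therefore shows that $\|U\|^2-\|AUA\|^2$ dominates both $\|U-AUA\|^2$ and $\|B^{1/2}U\|^2$.

Write $U_\sigma-U_\tau=(U_\sigma-A_\tau U_\tau A_\tau)+(A_\tau U_\tau A_\tau-U_\tau)$. It follows that
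$$\mathcal E(U)\le\mathcal D(U),\qquad\|B^{1/2}U\|^2\le\mathcal D(U).\tag{10}$$
Next write $U_i=U_j+(U_i-U_j)$ and use (2):
$$\sum_{i,j}\pi_i\pi_j|B_j^{1/2}U_i|^2\le2\|B^{1/2}U\|^2+4\eta\operatorname{Var}(U)\le S\,\mathcal D(U).\tag{11}$$

Now take $U=V^{p/2}$, and let $M_s=\sum_i\pi_i\operatorname{tr}(\overline BV_i^s)$. The left side of (11) equals $M_p$.

Let $(a_k,x_k)$ and $(b_l,x'_l)$ be orthonormal eigensystems of $V_\sigma$ and $V_\tau$. The weights $\omega_{kl}=\langle x_k,A_\tau x'_l\rangle^2$ satisfy $\sum_l\omega_{kl}\le1$. The weighted arithmetic–geometric mean inequality gives
$$a^{p-1}b\le(1-2/p)a^p+(2/p)(ab)^{p/2}\qquad(a,b\ge0).$$
Summing against these weights yields
$$\operatorname{tr}(V_\sigma^{p-1}A_\tau V_\tau A_\tau)=\sum_{k,l}\omega_{kl}a_k^{p-1}b_l\le\Big(1-\frac2p\Big)|U_\sigma|^2+\frac2p\operatorname{tr}(U_\sigma A_\tau U_\tau A_\tau).$$
Multiply (7) by $V_i^{p-1}$, take traces, and average. The preceding inequality gives
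$$M_{p-1}=\|U\|^2-\mathbb E\operatorname{tr}(V_\sigma^{p-1}A_\tau V_\tau A_\tau)\ge\mathcal D(U)/p .$$
With (11), this proves
$$M_p\le Sp\,M_{p-1}.$$

The numbers $M_s$ are the moments of a positive measure on $[0,\infty)$ of mass $M_0=\operatorname{tr}\overline B\le\eta r$. Hölder's inequality gives $M_{p-1}\le M_p^{1-1/p}M_0^{1/p}$. Hence $M_p\le(Sp)^pM_0$ and $M_{p-1}\le(Sp)^{p-1}M_0$. Therefore
$$\mathcal D(H)=\frac{\mathcal D(U)}{(Sp)^p}\le\frac{pM_{p-1}}{(Sp)^p}\le\frac{\eta r}S,$$
and (10) finishes the proof. ∎

Since $S\ge4\eta T$ and $S\ge4\eta$, the lemma and (2) imply
$$\mathcal E(H)\le\frac r{4T},\qquad\max_i|H_i-\overline H|^2\le\frac n4,\qquad\max_i|H_iB_i^{1/2}|^2\le\frac{\eta n}S\le\frac n4.\tag{12}$$

### B.4 Innovations in costly directions

The estimates (12) do not bound $H$ itself. We show that they do bound its action on the innovation.

**Lemma B.4.** *For all vector-valued $f,g$,*
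$$|\langle f,(I-K^*)g\rangle_\pi|\le N\sqrt{\mathcal E(f)\mathcal E(g)}.$$

*Proof.* The inner product equals $\sum_{i,j}\pi_iK_{ij}\langle f_j,g_j-g_i\rangle$. The flow $\pi_iK_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles of length at most $N$.

On one cycle the increments of $g$ sum to zero. We may therefore subtract from $f$ its value at one vertex of that cycle. Each remaining value has norm at most $\frac12\sum|\nabla f|$, where the sum runs over the increments along the cycle. The contribution of the cycle is thus at most
$$\frac12\Big(\sum|\nabla f|\Big)\Big(\sum|\nabla g|\Big)\le\frac N2\Big(\sum|\nabla f|^2\Big)^{1/2}\Big(\sum|\nabla g|^2\Big)^{1/2}$$
in absolute value. Sum over cycles and apply Cauchy–Schwarz. ∎

**Lemma B.5.** *For every $p\ge2$, $\ \mathbb E|H_\tau A_\tau\delta|^2\le116\,n^3\theta$.*

*Proof.* Put $h=\overline H(m-\overline m)$ and $f=(\overline H-H)h$. Then $\overline h=0$ and $(I-K^*)h=\overline Hq$. Hence
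$$\mathcal E(h)=\langle h,Hq\rangle_\pi+\langle f,(I-K^*)m\rangle_\pi .$$
By (2), (12), and Lemma B.2, the first term is at most
$$\sqrt{T\mathcal E(h)}\cdot\sqrt{\eta n/S}\cdot2\sqrt{R^\star}=2\sqrt{n\theta\,\mathcal E(h)}.$$

For the second term, use
$$f_j-f_i=(\overline H-H_j)(h_j-h_i)-(H_j-H_i)h_i,\qquad \max_i|h_i|^2\le T\mathcal E(h)/\pi_{\min}.$$
Together with (12), these give
$$\sqrt{\mathcal E(f)}\le\frac{\sqrt n}2\sqrt{\mathcal E(h)}+\sqrt{\frac{T\mathcal E(h)}{\pi_{\min}}}\sqrt{\frac r{4T}}=\sqrt{n\mathcal E(h)} .$$
By Lemmas B.2 and B.4, the second term is at most $4N\sqrt{n\theta\,\mathcal E(h)}$. Since $2+4N\le5n$, we conclude that $\mathcal E(h)\le25n^3\theta$. By (9), $\mathbb E|\overline H\delta|^2\le50n^3\theta$.

Finally, $H_iA_i-\overline H=(H_i-\overline H)-H_iB_i$ has norm at most $\sqrt n$, by (12). Therefore
$$\mathbb E|H_\tau A_\tau\delta|^2\le100n^3\theta+64n\theta\le116n^3\theta.\qquad∎$$

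### B.5 Conclusion and corollaries

*Proof of Proposition B.1.* Choose $p=3\log n\ge2$ and $s=eSp$. The scalar inequality $v\le s(1+(v/s)^p)$, valid for $v\ge0$, gives
$$V_i\preceq s(I+n^{-3}H_i^2).$$
By (9) and Lemma B.5,
$$\mathbb E|A_\tau\delta|_{V_\tau}^2\le s(32+116)\theta=444e\,\eta T\Lambda R^\star .$$
Substitute this and Lemma B.2 into (8), and use $\Lambda\ge\log2$. ∎

For general curvatures, suppose that $aB_i\preceq C_i\preceq a'B_i$ for all $i$. Apply the proposition to the losses $|w-Z_i|^2_{B_i}$, keeping the same iterates. Comparing both the stationary losses and their minima gives
$$G_\infty\le\frac{a'}a\,(1+c_0\eta T\Lambda)R^\star.\tag{13}$$

*Proof of Corollary 3.3.* Use (13) with $B_i=Q_i$ and $\eta=1$. ∎

*Proof of Corollary 5.2.* In the coordinates $\overline C^{1/2}w$, the curvatures become $\widehat C_i=\overline C^{-1/2}C_i\overline C^{-1/2}$. EWC is then (1) with $B_i=\widehat C_i(\widehat C_i+\lambda I)^{-1}$. Use (13) with $a=\lambda$, $a'=\lambda+L$, and $\eta=L/(L+\lambda)$. ∎

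## C The Lower Bounds

For one-dimensional tasks $\ell_i(w)=(w-z_i)^2$, exact fitting gives $W_t=z_{\tau_t}$, so $\Delta=R^\star$. Thus every stream satisfies
$$\mathcal P_r(K)\ge1,\qquad\text{and hence}\qquad\mathcal P_r(K)\ge\tfrac12\big(1+\mathcal P_r(K)\big).\tag{14}$$

### C.1 A construction for every stream

We treat exact and damped fitting together. Note that $K_1=K$.

**Lemma C.1.** *If $(K_\eta)_{ii}\le1-\beta$ for all $i$, with $\beta>0$, then $1+\mathcal P_5(K,\eta)\ge\beta T_\eta/4$.*

*Proof.* Choose a scalar function $f$ extremal in (2) for $K_\eta$, with $\operatorname{Var}(f)=1$. Put
$$e_i=\frac12\sum_j(K_\eta^*)_{ij}(f_i-f_j)^2,$$
so that $\overline e=1/T_\eta$. Fix any $a_i>0$ with $\beta a_i^2\ge e_i$.

*Choosing the displacements.* Draw $\xi_i$ independently and uniformly from the unit sphere of $\mathbb R^4$, and set
$$v_i=a_i\xi_i-\sum_j(K_\eta^*)_{ij}a_j\xi_j .$$
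Newton's shell theorem in $\mathbb R^4$ states that $\mathbb E|\xi_i-x|^{-2}=\max\{1,|x|\}^{-2}$ for every fixed $x$. The coefficient of $\xi_i$ in $v_i$ is at least $\beta a_i$. Conditioning on the other vectors therefore gives $\mathbb E|v_i|^{-2}\le(\beta a_i)^{-2}$.

By Minkowski's inequality, $\mathbb E(e_i/|v_i|+a_i)^2\le4a_i^2$. Fix a realization in which every $v_i$ is nonzero and
$$\sum_i\pi_i\Big(\frac{e_i}{|v_i|}+a_i\Big)^2\le4\sum_i\pi_ia_i^2.\tag{15}$$

*The tasks.* For large $M$, define vectors in $\mathbb R^6$ by
$$x_i=\Big(\sqrt{M^2-f_i^2},\ f_i,\ a_i\xi_i\Big),\qquad q=(I-K_\eta^*)x,\qquad Z_i=\frac{\langle x_i,q_i\rangle}{|q_i|^2}\,q_i .$$
The last four coordinates of $q_i$ form $v_i$, so $|q_i|\ge|v_i|>0$. Let $\mathcal S_i$ be the line through $Z_i$ and $x_i$. This is a task of rank five. Its direction is orthogonal to $q_i$, so the projection of $(K_\eta^*x)_i=x_i-q_i$ onto $\mathcal S_i$ is $x_i$.

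Set $m=(1-\eta)K_\eta^*x+\eta x$. The identity $K_\eta^*=\eta K^*+(1-\eta)K^*K_\eta^*$ gives $K^*m=K_\eta^*x$. Thus $m$ solves (5) with $B_i=\eta Q_i$.

*The intrinsic loss.* The first two coordinates of every $x_i$ lie on a circle of radius $M$. Two points $g,g'$ of that circle satisfy $\langle g,g-g'\rangle=\frac12|g-g'|^2$. Hence, as $M\to\infty$,
$$\langle x_i,q_i\rangle=e_i+a_i\langle\xi_i,v_i\rangle+o(1),\qquad|Z_i|\le\frac{e_i}{|v_i|}+a_i+o(1).$$
By (15),
$$R^\star\le R(0)\le4\sum_i\pi_ia_i^2+o(1).$$

*The stationary loss.* Since $Z_j$ stays bounded, the direction of $\mathcal S_j$ tends to the first coordinate axis. The first coordinate of $m_i-x_j$ tends to zero, and its other coordinates do not depend on $M$. Let $\phi_i$ be the second coordinate of $m_i$. Then (6) gives
$$G_\infty\ge\sum_{i,j}\pi_i\pi_j(\phi_i-f_j)^2-o(1)\ge1-o(1).$$
This also shows that $R^\star>0$, because a common solution would give $G_\infty=0$. Let $M\to\infty$, and then let $a_i^2\downarrow e_i/\beta$. ∎

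Taking $\eta=1$ and $\beta=1/2$ gives $1+\mathcal P_5(K)\ge T/8$. With (14), this completes the proof of Theorem 3.1.

### C.2 Rare tasks

*Proof of Theorem 3.2(a).* A task is a pair consisting of a level $j\in\{0,\dots,k\}$ and a sign. At each step the sign is redrawn uniformly. Independently, the level rises with probability $\varepsilon$ and falls with probability $2\varepsilon$. It stays put otherwise, including when the move would leave the range.

The chain is reversible. Its level probabilities $\mu_j$ are proportional to $2^{-j}$, so $2^{-j-1}\le\mu_j\le2^{-j}$ and $\pi_{\min}=\mu_k/2$. The standard spectrum of this birth–death chain gives
$$1/T=\varepsilon\Big(3-2\sqrt2\cos\frac\pi{k+1}\Big)\in[\varepsilon/6,\,3\varepsilon].$$

Choose $\alpha\in(0,\pi/6]$ with $\sin^2\alpha=\varepsilon$. The solution sets are the following lines in $\mathbb R^2$.

- At level $0$, the vertical axis.
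- At levels $1,\dots,k-1$, the horizontal axis.
- At level $k$, the line through $(1,0)$ with direction $(\cos\alpha,\pm\sin\alpha)$, according to the sign.

Then $R^\star\le R(0)=\mu_k\varepsilon\le2^{-k}\varepsilon$.

Let $D=|W^\infty_t-(1,0)|$. At level $0$ the stationary parameter is zero, so $D=1$. A move between levels $k-1$ and $k$ multiplies $D$ by $\cos\alpha$. A sign change within level $k$ multiplies it by $\cos2\alpha=1-2\varepsilon$. Every other move into a positive level leaves it unchanged. Thus $D\in[0,1]$, and the first coordinate of the parameter is at least $1-D$.

By reversibility, given level $k$, the preceding level was $k$ with probability $1-2\varepsilon$. Therefore
$$\mathbb E[D\mid k]\le(1-2\varepsilon)(1-\varepsilon)\,\mathbb E[D\mid k]+2\varepsilon,$$
which gives $\mathbb E[D\mid k]\le2/(3-2\varepsilon)\le4/5$.

Put $\psi_j=\mathbb E[(1-D)^2\mid j]$. Then $\psi_0=0$ and $\psi_k\ge1/25$. For $0<j<k$, conditioning on the preceding level gives $3\psi_j\ge\psi_{j+1}+2\psi_{j-1}$. The sequence $2^j-1$ satisfies this relation with equality. By the discrete maximum principle,
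$$\psi_j\ge\frac{2^j-1}{25(2^k-1)}.$$
Counting only the losses of level-$0$ tasks,
$$G_\infty\ge\mu_0\sum_{j=1}^k\mu_j\psi_j\ge\frac{k2^{-k}}{200}.$$
Hence $G_\infty/R^\star\ge k/(200\varepsilon)\ge kT/1200$. Apply (14). ∎

### C.3 Tasks of large rank

*Proof of Theorem 3.2(b).* Lubotzky, Phillips, and Sarnak (1988) construct, for infinitely many $N$, connected $6$-regular graphs on $N$ vertices with girth $g=\Theta(\log N)$ and second largest adjacency eigenvalue at most $2\sqrt5$. Let $K$ be simple random walk on such a graph. Then $T\le(1-\sqrt5/3)^{-1}<4$.

Set $k=\lfloor g/5\rfloor$, with $N$ large enough that $k\ge3$. Since $g>4k+2$, each sphere of radius $2k+1$ is larger than the ball of radius $2k$ inside it. So at least half of the vertices lie at distance more than $2k$ from any given vertex.

*The tasks.* The universal cover of the graph is the $6$-regular tree. Orient the tree toward a fixed end, and let $v^{(j)}$ be the $j$-th ancestor of $v$. With an orthonormal family $(\mathbf e_v)$ indexed by tree vertices, define the unit vectors
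$$x_v=\sqrt{\frac2{k+1}}\sum_{j=1}^k\sin\Big(\frac{\pi j}{k+1}\Big)\,\mathbf e_{v^{(j)}} .$$
Adjacent vertices satisfy $\langle x_v,x_w\rangle=\rho:=\cos\frac\pi{k+1}$. Vertices at distance more than $2k$ have orthogonal vectors. In particular, the vectors attached to the lifts of a single graph vertex are orthonormal.

Fix a tree vertex $o$, and let $\mathcal B$ be the ball of radius $k^2$ around it. The parameter space is the span of $\{x_v:v\in\mathcal B\}$. Its dimension is at most $r:=6^{k^2+1}$.

Let $\mathcal S_i$ consist of the sums $\sum c_vx_v$ over the lifts $v\in\mathcal B$ of $i$, subject to $c_o=1$ when $o$ is one of these lifts. Only one task excludes the origin, and $R^\star\le R(0)=1/N$. Two distant tasks have orthogonal direction spaces, so $\overline C\succ0$. Any task far from the image of $o$ has its solution set orthogonal to $x_o$, so there is no common solution and $R^\star>0$.

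*The dynamics.* Suppose the stream moves from $i$ to $j$. Each lift $w$ of $j$ has exactly one neighbor $v$ that lifts $i$. All other lifts of $i$ are at distance at least $g-1>2k$ from $w$. For $w\in\mathcal B\setminus\{o\}$, exact fitting therefore sets $c_w=\rho c_v$, with $c_v=0$ if $v\notin\mathcal B$. If $o$ lifts $j$, it sets $c_o=1$.

For $1\le s\le k^2$, consider the event that $o$ lifts $\tau_{-s}$ and that the lifted path started at $o$ at time $-s$ does not return to $o$ by time $0$. Random walk on the $6$-regular tree never returns with probability $4/5$. This event therefore has probability at least $4/(5N)$.

On this event, the endpoint of the lifted path has coefficient $\rho^s$ in $W_0^\infty$. Different values of $s$ give different endpoints. Indeed, two lifts that meet agree at all common times, so the earlier one would have returned to $o$. Consequently,
$$\mathbb E|W_0^\infty|^2\ge\frac4{5N}\sum_{s=1}^{k^2}\rho^{2s}\ge\frac{c'k^2}N$$
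for a universal $c'>0$.

If task $j$ is at distance more than $2k$ from $\tau_0$, then $W_0^\infty$ is orthogonal to every point of $\mathcal S_j$. Hence $\ell_j(W_0^\infty)\ge|W_0^\infty|^2$ for at least half of the tasks. It follows that $G_\infty/R^\star\ge c'k^2/2$. Since $\log r=\Theta(k^2)=\Theta(\log^2N)$, (14) finishes the proof. ∎

## D The Twofold Law under Dependence

*Proof of Theorem 4.1.* Suppose first that $K=(1-\alpha)I+\alpha\mathbf 1\pi^\top$, and place the origin at $w_\star$. The two terms of $W_1^\infty=(I-Q_\tau)W_0^\infty+Z_\tau$ are orthogonal. As in Xu and Ma (2026), stationarity gives
$$\mathbb E|Q_\tau W_0^\infty|^2=\mathbb E|Z_\tau|^2=R^\star.$$
Condition on the stream up to time $0$ and use $Q_\sigma W_0^\infty=Z_\sigma$. The left side becomes $(1-\alpha)R^\star+\alpha\Delta$. Thus $\Delta=R^\star$.

Conversely, fix a task $k$. In $\mathbb R^2$, let task $k$ require only that the second coordinate vanish. Let each $i\ne k$ require $w=(z_i,0)$, where $\sum_{i\ne k}\pi_iz_i=0$. The most recent task other than $k$ is $i$ with probability
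$$\nu_i=\pi_i\Big(1+\frac{K_{ik}}{1-K_{kk}}\Big).$$
Therefore
$$R^\star=\sum_{i\ne k}\pi_iz_i^2,\qquad\Delta=(1-\pi_k)\sum_{i\ne k}\nu_iz_i^2.$$

Put $\gamma_i=((1-\pi_k)\nu_i-\pi_i)/\pi_i^2$. For distinct $i,j\ne k$, take $z_i=1/\pi_i$, $z_j=-1/\pi_j$, and all other entries zero. The twofold law then gives $\gamma_i+\gamma_j=0$. There are at least three indices other than $k$, so every $\gamma_i$ vanishes.

Hence $K_{ik}$ has a common value $b_k$ for all $i\ne k$. This holds for each $k$, so $K=(1-\alpha)I+\mathbf 1b^\top$ with $\alpha=\sum_kb_k$. Invariance of $\pi$ gives $b=\alpha\pi$, and irreducibility gives $\alpha>0$. ∎

*Proof of Theorem 4.2.* Each task determines its predecessor. The innovations of Appendix B.2 therefore vanish, and $W_0^\infty=m_{\tau_0}$. Since $m_j\in\mathcal S_j$, Lemma B.2 gives
$$G_\infty\le\sum_{i,j}\pi_i\pi_j|m_i-m_j|^2=2\operatorname{Var}(m)\le4TR^\star=\frac{2R^\star}{\sin^2(\pi/N)}.$$

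For the reverse inequality, index the tasks modulo $N$ and set
$$x_j=\Big(M,\ \cos\frac{2\pi j}N,\ \sin\frac{2\pi j}N\Big),\qquad q_j=x_j-x_{j-1}.$$
Let $\mathcal S_j\subset\mathbb R^3$ be the line through $x_j$ and $q_j/2$. It is orthogonal to $q_j$, because $|x_j|=|x_{j-1}|$. Thus $x_{j-1}$ projects to $x_j$, and $m=x$ solves (5). Also,
$$R^\star\le R(0)=|q_j|^2/4=\sin^2(\pi/N).$$
As $M\to\infty$, the lines become parallel to the first axis, so $\ell_j(x_i)\to|x_i-x_j|^2$. These limits average to $2$. By (6), $G_\infty\ge2-o(1)$, and the upper bound then shows that $R^\star>0$. ∎

## E The Sequential Price under Damping

*Proof of Theorem 5.1.*

*Upper bounds.* Let $\zeta_s$ be independent Bernoulli$(\eta)$ variables, independent of the stream. In the series (4) for $W_0^\infty$, replace each $B_{\tau_s}=\eta Q_{\tau_s}$ by $\zeta_sQ_{\tau_s}$, including inside $\Phi$. Call the result $W'$.

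The times with $\zeta_s=1$ have independent geometric gaps, so the tasks at those times form a stationary chain with matrix $K_\eta$. Thus $W'$ is the stationary exact-fitting parameter for $K_\eta$, and the sum of the norms of its terms is integrable.

Each term is multilinear in the $\zeta_s$. The conditional expectation of $W'$ given the stream is therefore the damped parameter $W_0^\infty$. Convexity of $R$ and Theorem 3.1 give
$$\mathcal P_r(K,\eta)\le\mathcal P_r(K_\eta)\le c_0T_\eta\Lambda .$$
Separately, Proposition B.1 gives $\mathcal P_r(K,\eta)\le c_0\eta T\Lambda$, because multiplying all losses by $\eta$ leaves $\Delta/R^\star$ unchanged.

*The general lower bound.* Let $x=(K_\eta)_{ii}$. We have $K_\eta=(\eta I+(1-\eta)K_\eta)K$. The first factor is stochastic and its $(i,i)$ entry is at least $x$. Since $K_{ii}\le1/2$, it follows that $x\le1-x/2$, so $x\le2/3$. Lemma C.1 with $\beta=1/3$ gives $1+\mathcal P_r(K,\eta)\ge T_\eta/12$.

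*Reversible chains.* An eigenvalue $\omega\ne1$ of $K$ corresponds to an eigenvalue $\omega_\eta$ of $K_\eta$ with
$$\frac1{1-\omega_\eta}=1-\eta+\frac\eta{1-\omega}.\tag{16}$$
For reversible $K$, this gives $T_\eta=1-\eta+\eta T$. If $T_\eta\ge24$, the general lower bound yields $\mathcal P_r(K,\eta)\ge T_\eta/24\ge\eta T/24$.

Otherwise, let $f$ be an eigenfunction of $K$ with mean zero, variance one, and eigenvalue $\omega=1-1/T\ge0$. Take $\ell_i(w)=(w-f_i)^2$. Then $R^\star=1$ and $W_0^\infty=\eta\sum_{s\ge0}(1-\eta)^sf_{\tau_{-s}}$. Summing covariances gives
$$\Delta=\frac\eta{2-\eta}\cdot\frac{1+(1-\eta)\omega}{1-(1-\eta)\omega}\ge\frac{\eta T}{2T_\eta}\ge\frac{\eta T}{48}.\qquad∎$$

*Proof of (3).* For the cycle, $K$ is normal, with nontrivial eigenvalues $\omega=e^{2\pi\mathrm ik/N}$ for $1\le k<N$. The right side of (16) equals
$$z_k=1-\frac\eta2+\frac{\mathrm i\eta}2\cot\frac{\pi k}N.$$
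Therefore $T_\eta=\max_k1/\operatorname{Re}(1/z_k)=\max_k|z_k|^2/\operatorname{Re}z_k$. The maximum occurs at $k=1$ and equals (3). ∎
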